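\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Oh}{\mathcal{O}}
\DeclareMathOperator{\bet}{bet}
\DeclareMathOperator{\vol}{vol}

\title{Almost-Linear Graph Reconstruction from Betweenness Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A betweenness query asks whether one vertex of a hidden graph lies on a shortest path between two others. Abrahamsen, Bodwin, Rotenberg, and St\"ockel [STACS 2016] showed that $\tilde\Oh(n^{3/2})$ such queries suffice to reconstruct a connected, undirected, unweighted graph of bounded degree on $n$ vertices. For the stronger distance queries, Buraczewski and Gawrychowski [arXiv 2026] recently obtained $n^{4/3+o(1)}$, and suggested that going below the exponent $3/2$ should rely on the values of the distances.

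We show that these values are not needed, and that the correct exponent is $1$ in both models. We give a Las Vegas algorithm that reconstructs any such graph with $n^{1+\Oh(1/\log\log n)}$ betweenness queries in expectation, in expected polynomial time. The same bound holds for distance queries, and for queries that only compare two distances from a common vertex. The algorithm grows an explored ball and runs a fast local search inside it. Given a set of vertices near the ball, the search either finds a way to split the set or shows that half of the set has small diameter. This allows us to recurse on the radius.
\end{abstract}

\section{Introduction}

Suppose that the $n$ vertices of a graph are known, its edges are hidden, and an oracle answers questions about its shortest paths. How many questions are needed to find all the edges? This problem models the discovery of a network from probes~\cite{BEE06} and the inference of an evolutionary tree from dissimilarities~\cite{Hei89}. The hidden graph is always assumed to be connected, undirected, and unweighted. With no restriction on the degrees, quadratically many queries can be necessary~\cite{RS07}, so the main case of interest is that of bounded degree.

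The most studied oracle returns the distance between two given vertices. Mathieu and Zhou~\cite{MZ13} and Kannan, Mathieu, and Zhou~\cite{KMZ18} reconstruct bounded-degree graphs with $\tilde\Oh(n^{3/2})$ distance queries, where $\tilde\Oh$ hides polylogarithmic factors. The latter paper obtains $n^{1+o(1)}$ queries for two easier tasks: verifying a proposed graph, and reconstructing with an oracle that returns entire shortest paths. It asks whether a near-linear bound also holds for reconstruction from distances. The exponent $3/2$ was first improved by Buraczewski and Gawrychowski~\cite{BG26}, who reached $n^{4/3+o(1)}$ by subdividing Voronoi cells recursively. A lower bound of $\Omega(n\log n)$ is due to Bastide and Groenland~\cite{BaG25}.

Abrahamsen, Bodwin, Rotenberg, and St\"ockel~\cite{ABRS16} introduced the \emph{betweenness} oracle, which only says whether a vertex lies on a shortest path between two others. Three distance queries simulate one betweenness query. They matched the bound $\tilde\Oh(n^{3/2})$ in this weaker model, and to our knowledge their exponent has not been improved. Buraczewski and Gawrychowski read this result as a sign that better algorithms should use actual distances. They also point out an obstacle to recursion with betweenness queries: learning a distance seems to require learning a shortest path, and this path may be far longer than the cell being processed~\cite[Sections~1 and~3.4]{BG26}.

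\paragraph{Our results} We show that an almost-linear number of queries suffices, even with the betweenness oracle. The algorithm also works with the \emph{comparison} oracle, which says whether a vertex $v$ is closer to $a$ than to $b$.

\begin{theorem}\label{thm:main}
There is a randomized algorithm with the following guarantee. It is given integers $\Delta\ge2$ and $1\le L\le\log n$, and betweenness queries to a connected, undirected, unweighted $n$-vertex graph of maximum degree at most $\Delta$. It always outputs the graph, runs in expected polynomial time, and makes
\[
n^{1+3/L}\cdot\Delta^{2^{\Oh(L)}\log\log n}
\]
queries in expectation. The same holds with comparison queries or with distance queries.
\end{theorem}

For $L=9$ this recovers the bound $n^{4/3}(\Delta\log n)^{\Oh(\log\log n)}$ of~\cite{BG26} with a weaker oracle. Letting $L$ be a small multiple of $\log\log n$, or letting it tend to infinity slowly enough, gives the two parts of the next statement.

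\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, with any of the three oracles, the expected number of queries can be made
\begin{itemize}
\item $n^{1+\Oh(1/\log\log n)}$ if $\Delta\le2^{(\log n)^{1-c}}$ for a constant $c>0$, in particular if $\Delta$ is bounded or polylogarithmic;
\item $n^{1+o(1)}$ if $\Delta=n^{o(1/\log\log n)}$.
\end{itemize}
\end{corollary}

By the lower bound above, the exponent $1$ is optimal. This answers the question of Kannan, Mathieu, and Zhou up to a factor of $n^{o(1)}$. We do not obtain $\tilde\Oh(n)$ queries, and the constants in our bound are large.

\paragraph{Related work} Bounds of the form $\tilde\Oh(n)$ are known for several classes of bounded-degree graphs. With distance queries, these include chordal and outerplanar graphs~\cite{KMZ18} and graphs of bounded treelength~\cite{BaG24,KN26}. With betweenness queries, they include geodetic graphs~\cite{ABRS16} and random regular graphs~\cite{MZ23}.

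We use several earlier ideas. Covering the edges by overlapping cells comes from~\cite{MZ13,KMZ18}. Searching locally for centers outside a cell, and using the current cells to find neighbors, come from~\cite{BG26}. Minimizers of the average distance are the basis of binary search in graphs~\cite{EKS16}. Our choice of a splitting threshold is Indyk's argument for near neighbors in $\ell_\infty$~\cite{Ind01}, and our choice of radii is ball growing in the style of Awerbuch and Peleg~\cite{AP90}. Our local search evaluates a few vertices and then descends from the best one, as in~\cite{Ald83,LTT89}. It adds a distance penalty as in Ekeland's principle~\cite{Eke74}; see~\cite{HZ23} for a related use in Euclidean space.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Graphs} The hidden graph is $G=(V,E)$. We assume $n\ge16$, and $\log$ is the binary logarithm. The subgraph induced by $X\subseteq V$ is $G[X]$. A path is \emph{known} if the algorithm has found all its edges.

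\paragraph{Distances and balls} The metric of $G$ is $\delta$. We write $B(x,R)=\{v:\delta(x,v)\le R\}$ and $N(x)=B(x,1)$. For another graph $H$ we use $\delta_H$ and $B_H$. The average distance to a nonempty set $S$ is
\[
F_S(y)=\frac1{|S|}\sum_{v\in S}\delta(y,v).
\]
It changes by at most $1$ along an edge.

\paragraph{Queries} The query $\bet(u,w,v)$ tests whether $\delta(u,w)+\delta(w,v)=\delta(u,v)$. A comparison query tests whether $\delta(v,a)<\delta(v,b)$. Distance queries simulate both, so we only consider these two oracles.

\paragraph{Parameters} We fix
\[
t=n^{1/L},\qquad K=256^L,\qquad k=\lceil L\log\log n\rceil,\qquad \gamma=24k,\qquad r=2K\gamma,\qquad D=\Delta^{Kr}.
\]
Since $D=\Delta^{2^{\Oh(L)}\log\log n}$, our goal is to use $nt^3D^{\Oh(1)}$ queries. A ball of integer radius $R$ has at most $\Delta^{R+1}$ vertices. Hence a ball of radius less than $Kr$ has at most $D$ vertices, and a ball of radius $r$ has at most $D/2$. We also have $D\ge4r$ and $D\ge(K\log n)^L$. All constants hidden in $\Oh(\cdot)$ from now on are absolute.

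\paragraph{Cells} A \emph{cell} in a set $X\subseteq V$ is a pair $(Q,S)$ with $Q\subseteq S\subseteq X$ such that $N(u)\cap X\subseteq S$ for every $u\in Q$. Its \emph{core} is $Q$, which may be empty, and its \emph{size} is $|S|$. For example, $(X,X)$ is a cell.

\paragraph{Probabilistic tools} Randomness is used only to estimate means. By Hoeffding's inequality, $\Oh(\theta^{-2}\log n)$ independent samples of a random variable with values in $[-1,1]$ give its mean up to an additive error $\theta$, with probability at least $1-n^{-c}$. Here $c$ is a constant of our choice. An estimate is \emph{accurate} if its error is within the stated bound. All lemmas about procedures that use estimates are stated under the assumption that these estimates are accurate. We remove this assumption in Section~\ref{sec:lasvegas}.

\section{Technical Overview}

If every vertex belongs to the core of a small cell, then we can find its neighbors by searching that cell. We would therefore like to split cells repeatedly while keeping their total size almost linear.

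\subsection{Splitting cells without distances}

The algorithms of~\cite{KMZ18,BG26} split cells by Voronoi diagrams, whose centers are selected by variants of a procedure of Thorup and Zwick~\cite{TZ01}. This requires comparing the distances from a vertex to centers that may be far apart. With betweenness queries, the quantity that is easy to obtain is $\delta(b,v)-\delta(a,v)$ for a known edge $ab$. We therefore split a cell using only the surroundings of a single vertex.

\begin{definition}\label{def:center}
A vertex $m$ is a \emph{center} for $S$ if $F_S(y)\ge F_S(m)-r+\gamma$ for all $y\in B(m,r)$.
\end{definition}

This is a weak requirement: it only says that $F_S$ does not fall at almost the maximum possible rate from $m$. Suppose that $m$ is a center, and walk $r$ steps from it in the direction that is most popular among the vertices of $S$. A noticeable fraction of $S$ gets closer by exactly $r$, while another noticeable fraction gets closer by at most $r-\gamma/2$. This gap is enough to split $S$ with little overlap.

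\subsection{Challenges in finding a center}

A center always exists, since any minimizer of $F_S$ is one. However, it need not be in or near $S$. Indeed, an example of Bastide, discussed in~\cite[Section~3.4]{BG26}, shows that queries inside a cell are not sufficient in general.

We could reach a center by descending along $F_S$, but there are two problems. First, the descent may pass through vertices whose neighbors are unknown, and finding these neighbors is the very task that we are trying to solve. Second, even along known edges, the descent may be polynomially longer than $|S|$, while we can only afford about $|S|$ queries.

\subsection{This paper}

The first problem is handled by an observation about where the descent can go. Suppose that we know the graph inside a ball $B(x,j)$, and that $S$ lies in a slightly larger ball $B(x,j+\rho)$. Start the descent at $x$, where $F_S(x)\le j+\rho$. Until we meet a center, $F_S$ falls at a rate of at least $1-1/K$. If we get near the boundary of the known ball, then $F_S$ has dropped to roughly $\rho+j/K$. Thus, \emph{either there is a center in the known part of the graph, or half of $S$ has diameter $\Oh(\rho+j/K+r)$}.

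We split cells in the first case and set the concentrated part aside in the second. For $\rho\ge r+j/K$, this gives every vertex of $B(x,j+\rho)$ a list of possible neighbors that is either short or confined to distance $\Oh(\rho)$. The lists do not determine the edges. They do let us enumerate a ball of radius $\Theta(\rho)$ on the boundary, at a cost governed by the size of a concentric ball of radius $\Oh(\rho)$.

We extend the known ball by exploring such smaller balls recursively. Among $L$ geometrically increasing radii, there is one at which the volume grows by a factor of at most $t$. We use such a radius and charge the cost to the inner half of the ball. Inner halves of the same radius are disjoint throughout the whole execution, so the overheads at different depths of the recursion add up rather than multiply.

The second problem is handled by a general local search for Lipschitz functions on a known graph. It uses few evaluations because it can jump over long parts of the descent. To test a jump, it needs the change in the function only up to a small fraction of the length of the jump. We get this by sampling a few edges of a known path. In particular, we never pay for the full length of a long path, which avoids the obstacle pointed out in~\cite{BG26}.

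\section{Auxiliary Procedures}\label{sec:aux}

This section implements three basic operations, shows how to split a cell at a center, and describes the local search. Section~\ref{sec:lists} combines these tools to look beyond a known ball, and Section~\ref{sec:rec} gives the recursive algorithm.

\subsection{Basic operations}

The oracle is accessed only through the next three lemmas, each of which holds for both oracles.

\begin{lemma}\label{lem:diff}
\begin{enumerate}
\item[(a)] For a known edge $ab$ and any vertex $v$, two queries determine $\delta(b,v)-\delta(a,v)$.
\item[(b)] Given a known path of length $\ell$ from $a$ to $b$, a nonempty set $S$, and $\theta\in(0,1]$, we can estimate $F_S(b)-F_S(a)$ up to an error $\theta\ell$ with $\Oh(\theta^{-2}\log n)$ queries.
\end{enumerate}
\end{lemma}

\begin{proof}
The difference in (a) belongs to $\{-1,0,1\}$, so two comparisons determine it. It equals $-1$ exactly when $\bet(a,b,v)$ holds, and $1$ exactly when $\bet(b,a,v)$ holds.

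For (b), let the path be $a_0,\dots,a_\ell$, where we may assume $\ell\ge1$. Choose $v\in S$ and $i\in\{1,\dots,\ell\}$ uniformly and independently. By telescoping, $\delta(a_i,v)-\delta(a_{i-1},v)$ has mean $(F_S(b)-F_S(a))/\ell$. We sample this variable using (a).
\end{proof}

In particular, if $\delta(a,v)$ is known, then (b) with $S=\{v\}$ estimates $\delta(b,v)$.

For a fixed vertex $x$, write $u\preceq v$ if $\bet(x,u,v)$ holds. By the triangle inequality, this is a partial order with least element $x$. If $u\prec v$ and $w$ follows $u$ on a shortest path from $u$ to $v$, then $u\prec w\preceq v$. A minimal element of a set can be found in one scan, by replacing the current element whenever a smaller one is seen. The same applies to maximal elements.

\begin{lemma}\label{lem:neighbors}
Given $x$ and a set $U\supseteq N(x)$, we can find $N(x)$ deterministically with $\Oh(\Delta|U|)$ queries.
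\end{lemma}

\begin{proof}
With comparisons, select the vertices of $U\setminus\{x\}$ closest to $x$. With betweenness, start with $U\setminus\{x\}$, and repeatedly select a minimal element $w$ and delete all $v\succeq w$. The neighbors of $x$ are pairwise incomparable, and every vertex other than $x$ is above or equal to one of them. By induction, each round selects a new neighbor and deletes no other neighbor. After at most $\Delta$ rounds the set is empty.
\end{proof}

If $D>n$, then applying Lemma~\ref{lem:neighbors} with $U=V$ to every vertex already proves Theorem~\ref{thm:main}. \emph{From now on we assume $D\le n$.}

The algorithm of Abrahamsen et al.~\cite{ABRS16} already recovers the distances from one vertex using betweenness queries. We need to do this for a ball when only a superset of the ball is available, so that shortest paths to some of the given vertices may leave the given set. The proof uses divide and conquer of the kind familiar from learning with ancestor queries, see for example~\cite{AG22}.

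\begin{lemma}\label{lem:layers}
Given $x$, an integer $R\ge1$, and a set $U\supseteq B(x,R)$, we can find $B(x,R)$ and the distance from $x$ to each of its vertices with $\Oh(\Delta^3|U|\log^2n)$ queries.
\end{lemma}

\begin{proof}
With comparisons, sort $U$ by the distance from $x$ and group equal values. The first $R+1$ groups, or all groups if there are fewer, are at distances $0,1,2,\dots$ and form the ball.

For betweenness, call $Y\subseteq U$ a \emph{piece} if it has a least element, called its root, and is convex: whenever $u\preceq w\preceq v$ with $u,v\in Y$ and $w\in U$, we have $w\in Y$. We begin with the piece $U$. Every non-root vertex of a piece will either receive a parent or be discarded.

If $|Y|\le100\Delta$, we query all pairs. The parent of a non-root vertex $v$ is then any maximal element of $\{u\in Y:u\prec v\}$. By convexity, no vertex of $U$ lies strictly between $v$ and its parent.

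If $|Y|>100\Delta$, let $c(y)$ be the fraction of vertices $v\in Y$ with $y\preceq v$. For each $y\in Y$, compute an estimate $\hat c(y)$ with error at most $1/(100\Delta)$. For any $y\in Y$, the sets
\[
Y_1=\{v\in Y:y\preceq v\}\qquad\text{and}\qquad Y_2=Y\setminus\{v\in Y:y\prec v\}
\]
are pieces, and their non-root vertices partition those of $Y$. We distinguish two cases.
\begin{itemize}
\item If some $y$ has $1/(4\Delta)\le\hat c(y)\le1/2$, we recurse on $Y_1$ and $Y_2$.
\item Otherwise, let $y$ be maximal among the vertices with $\hat c>1/2$, which include the root. We discard $Y_1\setminus\{y\}$ and recurse on $Y_2$.
\end{itemize}
We claim that $\delta(x,y)\ge R$ in the second case. If not, then $N(y)\subseteq U$. Each $v\in Y$ with $y\prec v$ satisfies $y\prec w\preceq v$ for a neighbor $w$ of $y$, and $w\in Y$ by convexity. Since $y$ is maximal and the first case does not apply, $\hat c(w)<1/(4\Delta)$. Hence $c(y)\le1/|Y|+\Delta\cdot0.26/\Delta\le0.27$, contradicting $\hat c(y)>1/2$. Consequently, no vertex of $B(x,R)$ is discarded.

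If $u$ is the parent of $v$ and $\delta(x,u)<R$, then $N(u)\subseteq U$. As no vertex of $U$ lies strictly between them, $v$ is a neighbor of $u$ and $\delta(x,v)=\delta(x,u)+1$. By induction on $i\le R$, a vertex is at distance $i$ from $x$ if and only if it reaches $x$ by following exactly $i$ parent pointers. This gives the required output.

Every new piece has size at most $(1-0.23/\Delta)|Y|$, so the recursion has depth $\Oh(\Delta\log n)$. At any depth, the pieces with at least two vertices have total size at most $2|U|$. Processing $Y$ takes $\Oh(\Delta^2|Y|\log n)$ queries, and the bound follows.
\end{proof}

\subsection{Splitting a cell}

A replacement of a cell $(Q,S)$ with $|S|\ge D$ by at most two cells $(Q_i,S_i)$ is \emph{admissible} if
\[
|S_i|\le(1-1/D)|S|\quad\text{for each }i,\qquad\text{and}\qquad\sum_i|S_i|^{1+1/L}\le|S|^{1+1/L}.
\]

\begin{lemma}\label{lem:total}
In any sequence of admissible replacements starting from $(X,X)$, the total size of all cells that ever appear is $\Oh(tD|X|\log n)$.
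\end{lemma}

\begin{proof}
By the first condition, the tree of replacements has depth $\Oh(D\log n)$. By the second, the cells at any one depth satisfy $\sum|S|\le\sum|S|^{1+1/L}\le|X|^{1+1/L}\le t|X|$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $(Q,S)$ be a cell in $X$ with $|S|\ge D$, and suppose that $G[B(m,r)]$ is known. With $\Oh(D|S|)$ queries we can deterministically test whether $m$ is a center for $S$. If it is, we also obtain an admissible replacement of $(Q,S)$ by two cells whose cores partition $Q$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:diff}(a) to every $v\in S$ and every edge of a spanning tree of $G[B(m,r)]$. This gives $\delta(y,v)-\delta(m,v)$ for all $y\in B(m,r)$ and $v\in S$, and decides whether $m$ is a center. Assume that it is. No further queries are needed.

Since $|B(m,r)|\le D/2$, at least half of $S$ lies outside this ball. Each such vertex is reached from $m$ by a shortest path through a vertex at distance exactly $r$ from $m$. Some such vertex $y$ therefore serves at least $|S|/D$ vertices of $S$. For $v\in S$, put
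\[
g(v)=\delta(y,v)-\delta(m,v)+r\in[0,2r].
\]
The values of $g$ at adjacent vertices differ by at most $2$, and $g$ vanishes on at least a $1/D$ fraction of $S$. Since $m$ is a center, the mean of $g$ is at least $\gamma$. Hence the fraction of $S$ on which $g\ge\gamma/2$ is at least $\gamma/(4r)\ge1/D$.

Let $p_i$ be the fraction of $S$ on which $g<4i$. As $4(2k+1)\le\gamma/2$, we have
\begin{equation}\label{eq:ends}
1/D\le p_1\le p_2\le\dots\le p_{2k+1}\le1-1/D.
\end{equation}
We now follow Indyk~\cite{Ind01}. Put $a=1+1/L$, so that $a^k\ge2^{k/L}\ge\log n$. We claim that some $i\in\{1,\dots,2k\}$ satisfies
\begin{equation}\label{eq:threshold}
p_{i+1}^a\le p_i\qquad\text{or}\qquad(1-p_i)^a\le1-p_{i+1}.
\end{equation}
Suppose not. Failure of the first inequality for $i=1,\dots,k$ gives $p_{k+1}>p_1^{1/a^k}\ge n^{-1/\log n}=1/2$. Failure of the second for $i=k+1,\dots,2k$ gives $1-p_{k+1}>(1-p_{2k+1})^{1/a^k}\ge1/2$. These are contradictory.

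For an index $i$ satisfying~\eqref{eq:threshold}, define
\begin{align*}
Q_1&=\{v\in Q:g(v)<4i+2\},&S_1&=\{v\in S:g(v)<4i+4\},\\
Q_2&=\{v\in Q:g(v)\ge4i+2\},&S_2&=\{v\in S:g(v)\ge4i\}.
\end{align*}
These are cells, since $g$ changes by at most $2$ along an edge. Their sizes are $p_{i+1}|S|$ and $(1-p_i)|S|$, which are at most $(1-1/D)|S|$ by~\eqref{eq:ends}. Either inequality in~\eqref{eq:threshold} implies $p_{i+1}^a+(1-p_i)^a\le1$, so the replacement is admissible.
\end{proof}

\subsection{Local search for a Lipschitz function}

This subsection does not involve the hidden graph, and is valid for any positive integers $r$ and $L$, with $t=n^{1/L}$. Let $H$ be a known connected graph on at most $n$ vertices. Let $f$ be an unknown real function on its vertices with $|f(a)-f(b)|\le\delta_H(a,b)$. Fix $\alpha\in(0,1]$, and call a vertex $m$ \emph{flat} if
\[
f(y)>f(m)-\alpha r\qquad\text{for all }y\in B_H(m,r).
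\]
Set
\[
I=\lceil\log(2n/\alpha)\rceil,\qquad p=\lceil\log(64I/\alpha)\rceil,\qquad\theta=2^{-p-1}.
\]
The numbers $I$, $2^p$ and $1/\theta$ are all at most $(\alpha^{-1}\log n)^{\Oh(1)}$. We access $f$ by two operations.
\begin{itemize}
\item A \emph{step} from $y$ either reports that $y$ is flat, or moves to a vertex $y'\in B_H(y,r)$ with $f(y')\le f(y)-\alpha r$.
\item A \emph{probe} of a pair $(a,b)$ returns $f(b)-f(a)$ up to an error $\theta\,\delta_H(a,b)$.
\end{itemize}

\begin{lemma}\label{lem:search}
Given a vertex $x$, we can find a flat vertex $m$ with $f(m)\le f(x)$ using at most $M$ steps and $tM$ probes, where $M=(\alpha^{-1}\log n)^{\Oh(L)}$.
\end{lemma}

The idea is that only a few disjoint balls can each occupy a $1/t$ fraction of the current region. We probe their midpoints and jump to the best one. After descending a little further, we can never return near any of them. The rest of the descent thus takes place in regions of much smaller volume.

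For $0\le i\le I$, define
\[
\ell_i=2^ir,\qquad\alpha_i=\alpha\Bigl(1-\frac i{2I}\Bigr),\qquad\vol(y,i)=|B_H(y,2\ell_i)|.
\]
Within a call \textsc{Descend}$(y,i)$ of Algorithm~\ref{alg:descend} with $i\ge p$, we write
\[
\psi(z)=f(z)-f(y)+\alpha_i\,\delta_H(y,z),
\]
and we call $z$ \emph{heavy} if $z\in B_H(y,\ell_i)$ and $\vol(z,i-p)>\vol(y,i)/t$. A probe of $(y,z)$ for a heavy $z$ has error at most $\theta\ell_i=\ell_{i-p}/2$. After shifting its result, we obtain a number $\hat\psi(z)$ with
\begin{equation}\label{eq:psihat}
\psi(z)\le\hat\psi(z)\le\psi(z)+\ell_{i-p}.
\end{equation}
For $y$ itself we always use $\hat\psi(y)=\psi(y)=0$.

\begin{algorithm}[ht]
\caption{Descending from $y$ at scale $\ell_i$.}\label{alg:descend}
\begin{algorithmic}[1]
\Function{Descend}{$y,i$}
  \If{$i<p$}
    \State make $2^i$ consecutive steps from $y$, halting the whole search at a flat vertex
    \State \Return the last vertex reached
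  \EndIf
  \State $Z\gets$ a maximal set of heavy vertices $z$ whose balls $B_H(z,2\ell_{i-p})$ are disjoint
  \State $z\gets$ a vertex of $Z\cup\{y\}$ minimizing $\hat\psi$\label{line:jump}
  \For{$i'$ in the sequence consisting of $i-1$ followed by $2^{p-1}$ copies of $i-p$}
    \If{$\delta_H(y,z)\ge\ell_i$}
      \State \Return $z$\label{line:early}
    \EndIf
    \State $z\gets\Call{Descend}{z,i'}$
  \EndFor
  \State \Return $z$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
We prove by induction on $i$ that \textsc{Descend}$(y,i)$ either halts at a flat vertex of value at most $f(y)$, or returns a vertex $z$ with
\begin{equation}\label{eq:progress}
f(z)\le f(y)-\alpha_i\max\{\ell_i,\delta_H(y,z)\}.
\end{equation}
For $i<p$, the $2^i$ steps travel a distance of at most $\ell_i$ and decrease $f$ by at least $\alpha\ell_i$, unless they halt earlier.

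Let $i\ge p$, and let $z_0$ be the vertex chosen in line~\ref{line:jump}. Then $\psi(z_0)\le\hat\psi(z_0)\le0$. Suppose that a recursive call with index $i'$ moves from $z$ to $z'$, and put $d=\delta_H(z,z')$. By induction,
\begin{equation}\label{eq:drop}
\psi(z')-\psi(z)\le-\alpha_{i'}\max\{\ell_{i'},d\}+\alpha_id\le-(\alpha_{i'}-\alpha_i)\ell_{i'}<0.
\end{equation}
So the current vertex always satisfies $\psi(z)\le0$, that is, $f(z)\le f(y)-\alpha_i\delta_H(y,z)$. This proves the claim if a recursive call halts, or if we return in line~\ref{line:early}. If the loop is completed, then the recursive calls also decrease $f$ by at least $\alpha_i(\ell_{i-1}+2^{p-1}\ell_{i-p})=\alpha_i\ell_i$ from $f(z_0)\le f(y)$. Thus~\eqref{eq:progress} holds in this case as well.

We run \textsc{Descend}$(x,I)$. Since $\alpha_I\ell_I\ge n$ and any two values of $f$ differ by less than $n$, this call cannot return. It therefore halts at a flat vertex $m$ with $f(m)\le f(x)$.

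To count the operations, consider a call $(y,i)$ with $i\ge p$. The balls defining $Z$ are disjoint subsets of $B_H(y,2\ell_i)$, and each contains more than a $1/t$ fraction of it. So the call makes fewer than $t$ probes. By maximality of $Z$, every heavy vertex $w$ is within distance $4\ell_{i-p}$ of some $w'\in Z$. As $\psi$ changes by at most $2$ along an edge, \eqref{eq:psihat} gives
\[
\psi(z_0)\le\hat\psi(z_0)\le\hat\psi(w')\le\psi(w)+9\ell_{i-p}.
\]
By~\eqref{eq:drop}, at all times after the first recursive call we have
\[
\psi(z)\le\psi(z_0)-\frac\alpha{2I}\,2^{p-1}\ell_{i-p}\le\psi(z_0)-16\ell_{i-p},
\]
so $z$ is not heavy. Recursive calls start only inside $B_H(y,\ell_i)$. Hence every recursive call except the first has $\vol(z,i-p)\le\vol(y,i)/t$. The first one has $\vol(z_0,i-1)\le\vol(y,i)$, because $B_H(z_0,\ell_i)\subseteq B_H(y,2\ell_i)$.

All volumes lie between $1$ and $n=t^L$. A path from the root of the recursion tree thus has length at most $I$, and it enters a child other than the first at most $L$ times. Describing the path by its length and by the positions and indices of these children shows that the tree has at most $(I+1)(I2^p+1)^L$ nodes. Each node makes fewer than $2^p$ steps and fewer than $t$ probes.
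\end{proof}

\section{Looking Beyond a Known Ball}\label{sec:lists}

Throughout this section we fix a vertex $x$ and integers $j\ge0$ and $\rho$ satisfying the following conditions.
\begin{itemize}
\item[(C1)] The graph $H=G[B(x,j)]$ is known.
\item[(C2)] The set $X=B(x,j+\rho)$ is known, together with $\delta(x,v)$ for every $v\in X$.
\item[(C3)] $\rho\ge r+j/K$.
\end{itemize}
The graph $H$ is connected, and contains a shortest path of $G$ from $x$ to each of its vertices. Other distances in $H$ may be larger than in $G$. The function $F_S$ always refers to distances in $G$.

\subsection{Finding a center or a nearby vertex}

\begin{lemma}\label{lem:dichotomy}
Assume \textnormal{(C1)--(C3)}, and let $S\subseteq X$ be nonempty. With $tD^{\Oh(1)}|S|$ queries we can find a vertex $m\in B(x,j)$ such that:
\begin{itemize}
\item if $\delta(x,m)\le j-r$, then $m$ is a center for $S$ and $G[B(m,r)]$ is known;
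\item if $\delta(x,m)>j-r$, then $F_S(m)\le2\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:search} to $H$, starting from $x$, with $\alpha=1/(4K)$ and
\[
f(y)=\frac12\Bigl(F_S(y)+\Bigl(1-\frac1K\Bigr)\delta(x,y)\Bigr).
\]
This function changes by at most $1$ along an edge, and its second term is known.

To make a step from $y$, apply Lemma~\ref{lem:diff}(a) to all vertices of $S$ and all edges of a breadth-first tree of $B_H(y,r)$. This gives all differences $f(y')-f(y)$ in that ball exactly, with $\Oh(D|S|)$ queries. To make a probe, apply Lemma~\ref{lem:diff}(b) to a shortest path in $H$, with $(K\log n)^{\Oh(1)}$ queries. Since $M=(K\log n)^{\Oh(L)}\le D^{\Oh(1)}$, the total cost is as stated. Let $m$ be the resulting flat vertex.

If $\delta(x,m)\le j-r$, then $B(m,r)\subseteq B(x,j)$. Hence $B(m,r)=B_H(m,r)$, and the graph induced by this ball is known. For every $y$ in the ball, flatness gives
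\[
F_S(y)-F_S(m)>-2\alpha r-\Bigl(1-\frac1K\Bigr)r=-r+\frac r{2K}=-r+\gamma.
\]
If $\delta(x,m)>j-r$, then we use $f(m)\le f(x)$ and $F_S(x)\le j+\rho$ to obtain
\[
F_S(m)\le j+\rho-\delta(x,m)+\frac{\delta(x,m)}K\le\rho+r+\frac jK\le2\rho.\qedhere
\]
\end{proof}

\subsection{Lists of possible neighbors}

Algorithm~\ref{alg:lists} applies Lemma~\ref{lem:dichotomy} to every large cell. If it obtains a center, it splits the cell. Otherwise it gives final lists to the core vertices near $m$, and continues with the distant part of the cell.

\begin{algorithm}[ht]
\caption{Computing a list $\Gamma(u)$ for every $u\in X=B(x,j+\rho)$.}\label{alg:lists}
\begin{algorithmic}[1]
\Function{Lists}{$x,j,\rho$}
  \State $\mathcal C\gets\{(X,X)\}$
  \While{$\mathcal C$ contains a cell $(Q,S)$ with $|S|\ge D$}
    \State $m\gets$ the vertex given by Lemma~\ref{lem:dichotomy} for $S$
    \If{$\delta(x,m)\le j-r$}
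      \State replace $(Q,S)$ by the two cells given by Lemma~\ref{lem:split}
    \Else
      \State for each $v\in S$, compute an estimate $e(v)$ of $\delta(m,v)$ with error at most $\rho$
      \State $\Gamma(u)\gets\{v\in S:e(v)\le11\rho\}$ for each $u\in Q$ with $e(u)\le8\rho$\label{line:near}
      \State replace $(Q,S)$ by $\bigl(\{u\in Q:e(u)>8\rho\},\ \{v\in S:e(v)>5\rho\}\bigr)$\label{line:far}
    \EndIf
  \EndWhile
  \State $\Gamma(u)\gets S$ for each $(Q,S)\in\mathcal C$ and each $u\in Q$
  \State \Return $\Gamma$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:lists}
Assume \textnormal{(C1)--(C3)}. Algorithm~\ref{alg:lists} makes $t^2D^{\Oh(1)}|X|$ queries. For each $u\in X$, its output satisfies $N(u)\cap X\subseteq\Gamma(u)\subseteq X$, and
\[
|\Gamma(u)|<D\qquad\text{or}\qquad\Gamma(u)\subseteq B(u,21\rho).
\]
\end{lemma}

\begin{proof}
We maintain that the members of $\mathcal C$ are cells in $X$, and that their cores partition the vertices of $X$ that have no list yet. The first branch preserves this by Lemma~\ref{lem:split}.

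In the second branch, we know a path from $x$ to $m$ of length at most $j\le K\rho$, and we know $\delta(x,v)$ for $v\in S$. Lemma~\ref{lem:diff}(b) therefore gives each $e(v)$ with $\Oh(K^2\log n)$ queries. Adjacent vertices $u,v\in S$ satisfy $|e(u)-e(v)|\le2\rho+1\le3\rho$. It follows that each list in line~\ref{line:near} contains $N(u)\cap X$, and that the pair in line~\ref{line:far} is a cell. Moreover, every member $v$ of such a list satisfies
\[
\delta(u,v)\le\delta(u,m)+\delta(m,v)\le9\rho+12\rho=21\rho.
\]
Since $F_S(m)\le2\rho$, Markov's inequality shows that at least half of $S$ is within distance $4\rho$ of $m$. These vertices have $e(v)\le5\rho$. The new cell thus has size at most $|S|/2$, and this replacement is also admissible.

The lists assigned after the loop have fewer than $D$ elements. Processing a cell costs $tD^{\Oh(1)}|S|$ queries, and Lemma~\ref{lem:total} bounds the sum of these costs.
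\end{proof}

\subsection{Collecting a smaller ball}

A list may still be very long. However, all long lists near a given vertex lie in one ball, and we need to examine each vertex of their union only once.

\begin{lemma}\label{lem:collect}
Assume \textnormal{(C1)--(C3)} with $\rho=3s$ for an integer $s$, and let $\Gamma$ be the output of Algorithm~\ref{alg:lists}. Suppose that $\delta(x,y)\le\min\{j+s,Ks\}$ and that a shortest path from $x$ to $y$ is known. For $b\ge1$, there is a procedure \textnormal{\textsc{Collect}}$(\Gamma,y,s,b)$ that makes $bD^{\Oh(1)}$ queries and either aborts or returns a set $U\supseteq B(y,2s)$ with $|U|\le Db$. It aborts only if $|B(y,67s)|>b$.
\end{lemma}

\begin{proof}
Start with $U=\{y\}$, and process every vertex $u$ of $U$ once, as follows. Estimate $\delta(y,u)$ with error at most $s$. If the estimate is at most $3s$, \emph{expand} $u$ by adding $\Gamma(u)$ to $U$. Abort as soon as $|U|>Db$, and return $U$ once all its vertices have been processed.

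We always have $U\subseteq X$, so $\delta(x,u)$ is known. The known path from $x$ to $y$ has length at most $Ks$. By Lemma~\ref{lem:diff}(b), each of the at most $Db$ estimates costs $\Oh(K^2\log n)$ queries.

Every processed vertex of $B(y,2s)$ is expanded, and $B(y,2s)\subseteq X$. By induction along shortest paths from $y$, a returned set contains this entire ball.

Every expanded vertex lies in $B(y,4s)$. Its list either has at most $D-1$ elements or is contained in $B(y,4s+21\rho)=B(y,67s)$. So at all times
\[
|U|\le|B(y,67s)|+(D-1)|B(y,4s)|\le D\,|B(y,67s)|,
\]
which proves the last claim.
\end{proof}

\section{Recursive Algorithm}\label{sec:rec}

\subsection{Exploring a ball}

We keep a global record of the edges found so far. A vertex is marked as \emph{explored} when all its neighbors are found in line~\ref{line:base} of Algorithm~\ref{alg:explore}. Marks are set nowhere else and are never removed.

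A call \textsc{Explore}$(x,R)$ requires that $R$ is a power of $256$, and that $B(x,2R)$ is known together with the distances from $x$ to its vertices. Its task is to explore all of $B(x,R)$. For the initial call, we choose any $x\in V$, let $R$ be the least power of $256$ that is at least $2n$, and apply Lemma~\ref{lem:layers} with $U=V$.

\begin{algorithm}[ht]
\caption{Exploring all vertices of $B(x,R)$.}\label{alg:explore}
\begin{algorithmic}[1]
\Function{Explore}{$x,R$}
  \If{$R<Kr$}
    \For{$u\in B(x,R)$}
      \State find $N(u)$ inside $B(x,2R)$ by Lemma~\ref{lem:neighbors}, and mark $u$ as explored\label{line:base}
    \EndFor
    \State \Return
  \EndIf
  \State $\lambda\gets R/K$, and $s_i\gets256^{i-1}\lambda$ for $i=1,\dots,L$
  \For{$j=0,\lambda,2\lambda,\dots,R-\lambda$}
    \State $\Gamma_i\gets\textsc{Lists}(x,j,3s_i)$ for $i=1,\dots,L$
    \While{$B(x,j+\lambda)$ contains an unexplored vertex}
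      \State $y\gets$ such a vertex closest to $x$
      \State run $\textsc{Collect}(\Gamma_i,y,s_i,t^i)$ for $i=1,2,\dots$ until some run returns a set $U$\label{line:collect}
      \State for this $i$, find $B(y,2s_i)$ and its distances from $y$ by applying Lemma~\ref{lem:layers} to $U$\label{line:layers}
      \State $\textsc{Explore}(y,s_i)$
    \EndWhile
  \EndFor
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:correct}
If its requirements hold, then \textnormal{\textsc{Explore}}$(x,R)$ terminates with all vertices of $B(x,R)$ explored.
\end{lemma}

\begin{proof}
We use induction on $R$. In the base case, $N(u)\subseteq B(x,2R)$ for every $u\in B(x,R)$, because $R\ge1$.

Otherwise, all $s_i$ are powers of $256$ with $r\le\lambda\le s_i\le R/256$. Consider the iteration for some $j$. Condition (C1) is trivial for $j=0$, and for $j>0$ it holds because the previous iteration explored $B(x,j)$. Condition (C2) holds because $j+3s_i\le2R$. Condition (C3) holds because $r+j/K\le2\lambda\le3s_i$. Hence Lemma~\ref{lem:lists} applies to every $\Gamma_i$.

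When $y$ is chosen, all vertices closer to $x$ are explored, so a shortest path from $x$ to $y$ is known. Furthermore, $\delta(x,y)\le j+\lambda\le\min\{j+s_i,Ks_i\}$. Hence Lemma~\ref{lem:collect} applies. The run with $i=L$ cannot abort, since $t^L=n$, so line~\ref{line:collect} produces a set $U\supseteq B(y,2s_i)$. Line~\ref{line:layers} then establishes the requirements of the recursive call. By induction this call explores $y$, so the while loop terminates. The last iteration of the outer loop finishes exploring $B(x,R)$.
\end{proof}

\subsection{Analysis of the recursion}

Define the \emph{weight} of a call \textsc{Explore}$(x,R)$ as $w(x,R)=|B(x,R/2)|$.

\begin{lemma}\label{lem:packing}
The total weight of all calls to \textnormal{\textsc{Explore}} is $\Oh(n\log n)$.
\end{lemma}

\begin{proof}
Consider two calls $(x_1,R)$ and $(x_2,R)$ with the same radius, started in this order. The radius strictly decreases along the recursion, so the first call finishes before $x_2$ is chosen. At that moment all of $B(x_1,R)$ is explored, and $x_2$ is not. Therefore $\delta(x_1,x_2)>R$, and the balls $B(x_1,R/2)$ and $B(x_2,R/2)$ are disjoint. The calls with any given radius thus have total weight at most $n$, and there are $\Oh(\log n)$ possible radii.
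\end{proof}

\begin{lemma}\label{lem:cost}
The initial call, including its preparation and all recursive calls, makes $nt^3D^{\Oh(1)}$ queries.
\end{lemma}

\begin{proof}
Consider a recursive call $(y,s_i)$, and put $w=w(y,s_i)$. We claim that $w\ge t^{i-1}$. This is clear for $i=1$. For $i>1$, the preceding run of \textsc{Collect} aborted, so
\[
w=|B(y,128s_{i-1})|\ge|B(y,67s_{i-1})|>t^{i-1}.
\]
The set $U$ collected for this call therefore satisfies
\begin{equation}\label{eq:charge}
|B(y,2s_i)|\le|U|\le Dt^i\le Dtw.
\end{equation}
We charge the execution of lines~\ref{line:collect} and~\ref{line:layers} to the call that they prepare. By Lemmas~\ref{lem:collect} and~\ref{lem:layers}, this costs $tD^{\Oh(1)}w$ queries. The initial call has weight $n$, so the same bound covers its preparation.

By~\eqref{eq:charge}, every call $(x,R)$ satisfies $|B(x,2R)|\le Dt\,w(x,R)$; for the initial call this is trivial. We now count the remaining queries of the call, excluding those charged to its descendants. In the base case $|B(x,R)|\le D$, so it makes $\Oh(\Delta D|B(x,2R)|)$ queries. Otherwise, it runs \textsc{Lists} exactly $KL$ times, each time on a subset of $B(x,2R)$. By Lemma~\ref{lem:lists}, this takes $t^2D^{\Oh(1)}|B(x,2R)|$ queries.

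In either case the call is charged at most $t^3D^{\Oh(1)}w(x,R)$ queries. Summing with Lemma~\ref{lem:packing} completes the proof.
\end{proof}

\subsection{Removing the probability of error}\label{sec:lasvegas}

So far we have assumed that all estimates are accurate. To obtain a Las Vegas algorithm, we use the resulting graph only as advice on where to find centers.

\begin{lemma}\label{lem:certify}
There is a deterministic procedure that, given any connected graph $\hat G$ on $V$, makes $ntD^{\Oh(1)}$ queries and either outputs $G$ or reports failure. It does not report failure if $\hat G=G$.
\end{lemma}

\begin{proof}
Maintain a family of cells in $V$ whose cores partition $V$, starting from $(V,V)$. While a largest cell $(Q,S)$ has size at least $D$, choose a vertex $m$ minimizing $\sum_{v\in S}\delta_{\hat G}(m,v)$.

Every vertex belongs to the core of a cell of size at most $|S|$. Lemma~\ref{lem:neighbors} therefore finds its true neighbors with $\Oh(\Delta|S|)$ queries. A breadth-first search from $m$ thus finds $G[B(m,r)]$ with $\Oh(\Delta D|S|)$ queries. Apply Lemma~\ref{lem:split}, reporting failure if $m$ is not a center and splitting the cell otherwise. When all cells have size less than $D$, use Lemma~\ref{lem:neighbors} to find the neighbors of every vertex inside its cell, and output the result.

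The family consists of cells of the true graph regardless of $\hat G$, so any output is correct. The number of queries follows from Lemma~\ref{lem:total}. If $\hat G=G$, then every chosen $m$ minimizes $F_S$, and is a center because $\gamma\le r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If all estimates are accurate, then Lemmas~\ref{lem:correct} and~\ref{lem:cost} show that the initial call to \textsc{Explore} finds $G$ with $nt^3D^{\Oh(1)}$ queries. Since $t,D\le n$, the same counts bound the numbers of procedure calls, cells, and estimates by a fixed polynomial in $n$. The remaining work consists of breadth-first searches, greedy selections, and operations on explicit sets. The running time is therefore polynomial as well.

Each estimate uses fresh samples. Conditioned on any history in which the earlier estimates are accurate, it is inaccurate with probability at most $n^{-c}$. The bound on the number of estimates does not depend on $c$. For a large enough constant $c$, a union bound shows that all estimates are accurate with probability at least $1/2$.

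One attempt of the final algorithm runs the initial call, and is abandoned if it exceeds the above bound on queries or time, or fails to produce a connected graph. Otherwise the graph is passed to Lemma~\ref{lem:certify}, which also takes polynomial time. We repeat independent attempts until that procedure produces an output. The output is always $G$, and the expected number of attempts is at most $2$. The expected number of queries is
\[
nt^3D^{\Oh(1)}=n^{1+3/L}\cdot\Delta^{2^{\Oh(L)}\log\log n}.\qedhere
\]
\end{proof}

\end{document}
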